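\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Jf}{\mathcal J}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Price of Decision Stability for Zermelo Navigation\\ in Multiscale Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-optimal route can jump to another corridor under an arbitrarily small change of the flow model. We ask how much travel time a planner must give up to remove this instability, uniformly over all continuous flows that are slower than the vehicle by a fixed margin. A deterministic planner that depends continuously on the flow is, in the worst case, no better than one that ignores the flow. A randomized planner can lose at most $\delta$ in travel time while its expected route displacement is at most $L$ times the sup-norm change of the flow. This requires no smoothness, uniqueness, or nondegeneracy. We determine the best $L$ up to constant factors: it is of order $\delta^{-1}$ in the plane and of order $\delta^{-1}\log\log\delta^{-1}$ in every higher dimension. The difference is topological. A planar flow has a complete system of optimal paths of which only polynomially many can be distinguished at a given resolution, whereas a three-dimensional flow can store exponentially many in separate layers.
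\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle crossing an ocean current is routed with a forecast, and forecasts are revised. The plan need not change in proportion to the revision. Hu, Kong, and Yang~\cite{HKY} showed that a unique, nondegenerate optimal route moves Lipschitz-continuously under $C^2$-small changes of the flow, whereas at a tie between two corridors no choice of optimal route is continuous. They measure the outcome by two quantities, the regret in travel time and the distance between routes.

Their planner optimizes its model exactly. An operator may prefer to arrive slightly later if the plan then survives small revisions. This suggests trading one quantity against the other: \emph{if a planner may lose time $\delta$, how stable can its route be?} We ask for a guarantee that is uniform over all continuous flows with a given speed bound, and we measure revisions in the sup norm. The guarantee then cannot deteriorate as finer scales are added to the flow. This uniformity is also the difficulty, since a multiscale flow can present ties at every scale and all along the route.

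The closest earlier work is in discrete optimization. Kumabe and Yoshida~\cite{KY} introduced Lipschitz continuity of graph algorithms under shared randomness, which is the notion we adapt. They showed that deterministic approximate shortest-path algorithms cannot be Lipschitz. For randomized $(1+\delta)$-approximation on $N$ vertices they bounded the Lipschitz constant between $c\delta^{-1}$ and $C\delta^{-1}\log^3N$. Their input and output distances are of $\ell^1$ type, so their bounds and ours do not imply each other. For choosing among $K$ options with unrelated costs, Epasto, Mahdian, Mirrokni, and Zampetakis~\cite{EMMZ}, following McSherry and Talwar~\cite{MT}, showed that the optimal constant from $\ell^\infty$ to total variation is of order $\delta^{-1}\log K$. Both upper bounds diverge when a discretization is refined. We know of no earlier bound for routes that is independent of resolution. Obstructions to continuous motion planning that come from the topology of the domain were studied by Farber~\cite{Farber}; our domain is convex.

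Several of our tools are borrowed. Building a path by recursive random midpoints is the method of~\cite{KY}. Correlated sampling is from~\cite{KT,Hol}, and its combination with the Hellinger distance to gain a square root is from~\cite{BHHRRS}. We use Talagrand's partition theorem for uniformly convex bodies~\cite{Tal}. Vapnik--Chervonenkis (VC) dimension was applied to planar distances by Li and Parter~\cite{LP}, for a different set system. The integration by parts in our lower bound is related to fingerprinting arguments in differential privacy~\cite{SU}.

\medskip
\noindent{\bf Main results.} Theorem~\ref{thm:det} shows that every continuous deterministic planner has at least the worst-case regret of the straight line to the target, even if it may offer finitely many alternatives. Theorem~\ref{thm:main} gives the optimal Lipschitz constant of a randomized planner with regret $\delta$:
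\[
L_*(\delta)\asymp\frac1\delta\quad\text{in dimension }2,\qquad
L_*(\delta)\asymp\frac1\delta\log\log\frac1\delta\quad\text{in dimension }n\ge3 .
\]
A single tie between two corridors already forces $L_*(\delta)\ge c/\delta$. In the plane, therefore, all the ties of an arbitrary multiscale flow together cost only a constant factor more than one tie. In space they cost more, but only by a doubly logarithmic factor.

Section~\ref{sec:setup} defines planners and states the theorems, and Section~\ref{sec:det} treats deterministic planners. Section~\ref{sec:upper} constructs the randomized planners, Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} concludes. The planar counting lemma is proved in Appendix~\ref{app:count}.

\section{Zermelo navigation and stable planners}\label{sec:setup}

This section recalls the variational form of the navigation problem and defines the trade-off studied in the paper.

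\subsection{Time-optimal navigation}

Let $\Omega\subset\R^n$, $n\ge2$, be bounded, open, and convex. Let $\Gamma\subset\Omega$ be a closed ball and let $x_0\in\Omega\setminus\Gamma$. We choose units in which the relative speed of the vehicle and $\dist(x_0,\Gamma)$ both equal $1$, and coordinates in which $x_0=0$ and $e_1\in\Gamma\subset\{x_1\ge1\}$. Fix $\mu\in(0,1)$ and put
\[
\W=\{w\in C(\overline\Omega;\R^n):\norm{w}_\infty\le\mu\}.
\]
Positive constants $c,C$ depend only on $\Omega,\Gamma,\mu$ and may change from line to line.

The vehicle obeys $\dot X=w(X)+u$ with $|u|=1$. Let $F_w(x,\cdot)$ be the Minkowski gauge of the unit ball centered at $w(x)$; this is the Randers metric of the flow~\cite{BRS}. A Lipschitz curve in $\overline\Omega$ has travel time $\Jf_w(\gamma)=\int F_w(\gamma,\dot\gamma)\,dt$. For $v,w\in\W$,
\begin{equation}\label{eq:compare}
\frac{|y|}{1+\mu}\le F_w(x,y)\le\frac{|y|}{1-\mu},\qquad
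F_v\le e^{\eta}F_w,\qquad \eta:=\frac{\norm{v-w}_\infty}{1-\mu}.
\end{equation}
The comparison holds because $\overline B_1(v)$ is convex and contains $\overline B_{1-\mu}(0)$, so that $\overline B_1(w)\subset(1+\eta)\overline B_1(v)$. The symbol $\eta$ keeps this meaning throughout.

Write $D_w(a,b)$ for the least travel time from $a$ to $b$. It is $C$-Lipschitz in both points. Since $F_w$ is continuous, and convex in the velocity, minimizing curves exist and
\begin{equation}\label{eq:speed}
F_w(\gamma,\dot\gamma)\le T\ \text{a.e.}\iff D_w(\gamma(t),\gamma(t'))\le T(t'-t)\ \text{ for all }t<t'.
\end{equation}

A \emph{route} is a Lipschitz curve $\gamma:[0,1]\to\overline\Omega$ with $\gamma(0)=x_0$ and $\gamma(1)\in\Gamma$. The value $V_w=\min_\gamma\Jf_w(\gamma)$ lies between $1/(1+\mu)$ and $1/(1-\mu)$. A route has \emph{constant speed for $w$} if $F_w(\gamma,\dot\gamma)$ is a.e.\ constant. As in~\cite{HKY}, routes are compared by $d(\gamma,\gamma')=\norm{\gamma-\gamma'}_\infty$.

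We also use $S_w(\gamma)=\operatorname{ess\,sup}F_w(\gamma,\dot\gamma)$, whose minimum over routes is again $V_w$. Let $\K$ be the set of routes with Lipschitz constant at most $4/(1-\mu)$. It contains every route with $S_w\le2V_w$.

\subsection{Regret and stability of a planner}

\begin{definition}
A \emph{planner} is a family $(\gamma_w)_{w\in\W}$ of random routes on one probability space, with $\gamma_w$ of constant speed for $w$. It has \emph{regret at most $\delta$} if $\E\Jf_w(\gamma_w)\le V_w+\delta$ for all $w$. It is \emph{$L$-stable} if
\[
\E\,d(\gamma_v,\gamma_w)\le L\norm{v-w}_\infty\qquad\text{for all }v,w\in\W .
\]
Let $L_*(\delta)$ be the infimum of the $L$ for which some $L$-stable planner has regret at most $\delta$.
\end{definition}

Thus the planner draws one random seed and reuses it when the forecast changes. A planner is \emph{deterministic} if it does not use the seed. Following the segment $[0,e_1]$ in every flow defines a continuous deterministic planner with regret at most $(1-\mu)^{-1}-(1+\mu)^{-1}$. This cannot be improved.

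\begin{theorem}\label{thm:det}
Let $\gamma^1,\dots,\gamma^N$ be deterministic planners, each continuous from $(\W,\norm{\cdot}_\infty)$ to the metric $d$. For every $\eps>0$ there is a Lipschitz flow $w\in\W$ such that
\[
V_w\le\frac1{1+\mu}+\eps\qquad\text{and}\qquad \Jf_w(\gamma^i_w)\ge\frac1{1-\mu}\quad(i=1,\dots,N).
\]
\end{theorem}

\begin{theorem}\label{thm:main}
There are $c,C,\delta_0>0$ such that for $0<\delta<\delta_0$,
\begin{alignat*}{2}
c\,\delta^{-1}&\le L_*(\delta)\le C\,\delta^{-1}&\qquad&\text{if }n=2,\\
c\,\delta^{-1}\log\log\delta^{-1}&\le L_*(\delta)\le C\,\delta^{-1}\log\log\delta^{-1}&&\text{if }n\ge3 .
\end{alignat*}
The upper bounds are attained by planners that satisfy $\Jf_w(\gamma_w)\le V_w+\delta$ for every flow and every seed.
\end{theorem}

\begin{remark}
Suppose such a planner is given a reduced model $\widehat v\in\W$ of a planar flow $v\in\W$. By \eqref{eq:compare},
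\[
\Jf_v(\gamma_{\widehat v})-V_v\le\delta+C\norm{\widehat v-v}_\infty,\qquad
\E\,d(\gamma_{\widehat v},\gamma_v)\le C\delta^{-1}\norm{\widehat v-v}_\infty .
\]
Here $\gamma_v$ is the route that the same planner would choose if it knew $v$. These bounds hold on the cut locus as well as off it.
\end{remark}

\section{Deterministic regime: continuity forfeits the forecast}\label{sec:det}

We place a thin headwind along the planned routes and a tailwind elsewhere. The planners react to this change, but continuity gives a flow that is consistent with their reaction.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
For a route $\gamma$ and $x\in\overline\Omega$, let
\[
q(\gamma,x)=\inf_{\sigma\in\K}\bigl\{d(\gamma,\sigma)+\dist(x,\sigma([0,1]))\bigr\}.
\]
This function is $1$-Lipschitz in each variable, and it vanishes along $\gamma$ if $\gamma\in\K$. For $0<r<1$, the set $\{q(\gamma,\cdot)<r\}$ lies within $2r$ of a single curve of $\K$, so its volume is at most $Cr^{n-1}$. Define
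\[
\Phi(w)(x)=\mu\Bigl(2\min\bigl\{1,\ r^{-1}\min_iq(\gamma_w^i,x)\bigr\}-1\Bigr)e_1 .
\]
The map $\Phi:\W\to\W$ is continuous and its values are $(2\mu/r)$-Lipschitz. Schauder's theorem gives a fixed point $w$.

If $\gamma_w^i\notin\K$, constant speed and \eqref{eq:compare} give $\Jf_w(\gamma^i_w)>1/(1-\mu)$. If $\gamma^i_w\in\K$, then $w=-\mu e_1$ along it. The vehicle then advances in $x_1$ at rate at most $1-\mu$, so $\Jf_w(\gamma_w^i)\ge1/(1-\mu)$.

On the other hand, $w=\mu e_1$ outside a set of volume $CNr^{n-1}$. By Fubini's theorem, for small $r$ some segment $y+[0,e_1]$ with $y\perp e_1$ and $|y|\le\sqrt r$ meets this set in length at most $CN\sqrt r$. Joining its ends to $0$ and $e_1$ gives $V_w\le1/(1+\mu)+CN\sqrt r$. Choose $r$ small.
\end{proof}

\section{Randomized regime: stable routes with small regret}\label{sec:upper}

The planner works in two stages. It first chooses a coarse \emph{guide}, and then fills in a route near the guide by recursive bisection. Only the first stage depends on the dimension. Throughout this section $\delta$ is small and
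\[
k=\lceil4\log_2\log(1/\delta)\rceil .
\]
The guide has resolution $2^{-k}\asymp\log^{-4}(1/\delta)$, which is much coarser than $\delta$.

\subsection{Stable selection from finite sets}

A \emph{race} on a finite set $X$ is a family $(E_x)_{x\in X}$ of independent standard exponential variables. For a probability vector $p$, the winner $\mathsf x(p)=\arg\min_xE_x/p_x$ has law $p$. The standard correlated-sampling bound is
\begin{equation}\label{eq:race}
\Prob\bigl(\mathsf x(p)\ne\mathsf x(p')\bigr)\le\norm{p-p'}_1 .
\end{equation}
Indeed, if $p_x,p'_x>0$, then $x$ wins for both vectors with probability
\[
\Bigl(\sum_y\max\{p_y/p_x,\ p'_y/p'_x\}\Bigr)^{-1}\ge\frac{\min\{p_x,p'_x\}}{\sum_y\max\{p_y,p'_y\}} .
\]
The sum over $x$ is at least $(1-t)/(1+t)\ge1-2t$, where $2t=\norm{p-p'}_1$.

Each construction below is a sequence of choices from finite sets. Every possible history of choices has its own independent race. The runs for two flows therefore use the same race for as long as their histories agree.

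\begin{lemma}\label{lem:select}
Let $X_1,\dots,X_N$ be sets of at most $K$ elements. For weights $\phi_i:X_i\to[0,1]$ with $\max\phi_i=1$, one race selects $\mathsf x(\phi)\in\prod_iX_i$ such that $\phi_i(\mathsf x_i)>0$ for all $i$ and
\[
\Prob\bigl(\mathsf x(\phi)\ne\mathsf x(\phi')\bigr)\le14\sqrt N\,(1+\log K)\max_i\norm{\phi_i-\phi_i'}_\infty .
\]
\end{lemma}

\begin{proof}
Let $q=1+\log K$ and run the race for the product of the laws $p_i\propto\phi_i^{2q}$. Since $\norm{\phi_i^q}_2\ge1$, H\"older's inequality gives $\norm{\phi_i^{q-1}}_2\le K^{1/(2q)}\norm{\phi_i^q}_2\le\sqrt e\,\norm{\phi_i^q}_2$. Hence
\[
\norm{\phi_i^q-\phi_i'^q}_2\le2\sqrt e\,q\,\norm{\phi_i-\phi_i'}_\infty\max\{\norm{\phi_i^q}_2,\norm{\phi_i'^q}_2\}.
\]
After normalization, the Hellinger distance $\norm{\sqrt{p_i}-\sqrt{p_i'}}_2$ is at most $7q\norm{\phi_i-\phi_i'}_\infty$. The squared Hellinger distance is subadditive over products, and the $\ell^1$ distance is at most twice the Hellinger distance. Now apply \eqref{eq:race}.
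\end{proof}

To \emph{$\theta$-minimize} costs $f_i$ on $X_i$ means to apply the lemma with $\phi_i=(1-(f_i-\min f_i)/\theta)_+$. The output satisfies $f_i<\min f_i+\theta$, and two outputs differ with probability at most
\begin{equation}\label{eq:thetamin}
28\sqrt N\,(1+\log K)\,\theta^{-1}\max_i\norm{f_i-f_i'}_\infty .
\end{equation}
Candidates of infinite cost are discarded. In our applications, the set of such candidates does not depend on the flow.

The next lemma handles a hierarchy of choices. The effect of a perturbation splits into martingale increments, one for each level, so it cannot be large at all levels at once.

\begin{lemma}\label{lem:tree}
Consider a rooted tree whose leaves have depth $k$ and whose nodes of depth $j$ have at most $\exp(2^{j+2})$ children. Let $r>0$ be a function on the nodes that is nonincreasing along each branch $a_0,\dots,a_k$ and satisfies $\sum_{j<k}(2^jr(a_j))^2\le R^2$. Let the distance $\varrho$ between distinct leaves be the value of $r$ at their last common ancestor. For $\theta>0$ there are random leaves $A(f)$, indexed by the real functions $f$ on the leaves, with
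\[
f(A(f))\le\min f+k\theta,\qquad \E\,\varrho(A(f),A(f'))\le CR\,\theta^{-1}\norm{f-f'}_\infty .
\]
\end{lemma}

\begin{proof}
Set $\lambda_a=f(a)$ at the leaves. At a node $a$ of depth $j<k$ with children $b$, put $q=2^{j+2}$ and define $\lambda_a$ and transition probabilities by
\[
\sum_bu_b^q=1,\qquad u_b=\frac{(\lambda_a-\lambda_b)_+}{\theta},\qquad p(b|a)=\frac{u_b^{q-1}}{\sum_{b'}u_{b'}^{q-1}} .
\]
By the implicit-function theorem, $\lambda$ and $p$ are $C^1$ in $f$ and $\partial\lambda_a/\partial\lambda_b=p(b|a)$. Descend from the root by races with these probabilities, through nodes $A_0,\dots,A_k=A(f)$. The value $\lambda$ decreases along the descent. Since $u_b\le1$, its value at the root is at most $\min f+k\theta$. This proves the first bound.

Let a dot denote the derivative along $f_t=(1-t)f+tf'$. Then $\dot\lambda_{A_j}$ is a martingale bounded by $\norm{f-f'}_\infty$. Writing $\sigma_a^2=\sum_bp(b|a)(\dot\lambda_b-\dot\lambda_a)^2$, we get $\E\sum_{j<k}\sigma_{A_j}^2\le\norm{f-f'}_\infty^2$. Also $\sum_bu_b^{q-1}\ge1$, and $\sum_bu_b^{q-3}\le e^3$ by H\"older's inequality. By Cauchy--Schwarz,
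\[
\norm{\dot p(\cdot|a)}_1\le\frac{2q}\theta\sum_{u_b>0}p(b|a)\frac{|\dot\lambda_b-\dot\lambda_a|}{u_b}\le\frac{2e^{3/2}q}{\theta}\,\sigma_a .
\]
By \eqref{eq:race}, the descents for $f_t$ and $f_{t'}$ separate at $a$ with probability at most $\norm{p_t(\cdot|a)-p_{t'}(\cdot|a)}_1$ times the probability that the first one visits $a$. Since $\varrho$ is a metric, we may sum over a partition of $[0,1]$ and let its mesh tend to zero. This gives
\[
\E\,\varrho(A(f),A(f'))\le\frac C\theta\int_0^1\E\sum_{j<k}2^jr(A_j)\,\sigma_{A_j}\,dt\le\frac{CR}\theta\norm{f-f'}_\infty ,
\]
where the integrand refers to the descent for $f_t$.
\end{proof}

\subsection{From a guide to a route}

Fix a constant $C_1\ge1$. We say that $g\in\K$ \emph{guides} $w$ if some route $\gamma$ satisfies $S_w(\gamma)\le(1+\delta)V_w$ and $d(\gamma,g)\le C_12^{-k}$.

\begin{proposition}\label{prop:fill}
Let $(g_w)_{w\in\W}$ be random elements of a finite subset of $\K$ such that $g_w$ always guides $w$ and
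\begin{equation}\label{eq:guide}
\E\bigl[(d(g_v,g_w)+2^{-k})\mathbf 1_{g_v\ne g_w}\bigr]\le L_0\,\eta\qquad(v,w\in\W).
\end{equation}
Then there is a $C(L_0+\delta^{-1})$-stable planner with $\Jf_w(\gamma_w)=(1+2\delta)V_w$ for every seed.
\end{proposition}

\begin{proof}
Fix a guide $g$. For each $w$ that it guides we construct a route, using races independent of the choice of guide.

\emph{Gates.} To each time $t\in2^{-k}\Z\cap(0,1]$ assign the gate $\overline\Omega\cap\overline B_{C_12^{-k}}(g(t))$, intersected with $\Gamma$ if $t=1$. For a dyadic interval $I$ with $|I|\le2^{-k}$, put
\[
c_w(I,a,b)=\frac{D_w(a,b)}{|I|\,V_w}.
\]
For $|I|=m2^{-k}$ with $m>1$, let $c_w(I,a,b)$ be the minimum of $\max_i2^kD_w(z_{i-1},z_i)/V_w$ over chains $a=z_0,\dots,z_m=b$ whose interior points lie in the corresponding gates. In both cases $c_v\le e^{2\eta}c_w$, and $c_w$ is Lipschitz in $a$ and $b$ with constant $C\max\{2^k,|I|^{-1}\}$.

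\emph{Bisection.} Let $s_j=1+2\delta-\delta2^{-j/4}$, and write $j\vee k=\max\{j,k\}$. Start with $\gamma(0)=x_0$. Generation $0$ chooses $\gamma(1)$, and generation $j\ge1$ chooses $\gamma$ at the odd multiples of $2^{-j}$. After generation $j$ we require
\begin{equation}\label{eq:invariant}
c_w(I,\gamma(t),\gamma(t'))\le s_{j+1}\quad\text{for every dyadic }I=[t,t']\text{ of length }2^{-j}.
\end{equation}
In generation $0$ put $G(z)=c_w([0,1],x_0,z)$. In generation $j\ge1$, for an interval with halves $I^-,I^+$ and known endpoint positions $a,b$, put
\[
G(z)=\max\{c_w(I^-,a,z),\ c_w(I^+,z,b)\}.
\]
The new position is chosen from a set $X$. For $j\le k$, this is the gate at the new time. For $j>k$, it is $\overline\Omega\cap\overline B_{2^{2-j}/(1-\mu)}(a)$.

In every case $\min_XG\le s_j$. For $j=0$ this holds because $g$ guides $w$. For $j\ge1$ it follows from \eqref{eq:invariant} for the preceding generation, on taking the midpoint of an optimal chain or of a minimizing curve. For $j>k$, the convex set $X$ also contains a point of its bounding sphere, where $G\ge2$. So in that case $G$ takes every value in $[s_j,s_{j+1}]$.

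For $j>k$, let $\varphi_j$ be the trapezoidal function that equals $1$ on the middle third of $[s_j,s_{j+1}]$ and vanishes outside $(s_j,s_{j+1})$. For $j\le k$, modify it to equal $1$ to the left of the middle third as well. Replace $X$ by a net of mesh $c\delta2^{-j/4}2^{-(j\vee k)}$, chosen independently of $w$. This net has at most $(C2^{j/4}/\delta)^n$ points, and $\varphi_j\circ G$ attains the value $1$ on it. Choose all positions of generation $j$ at once by Lemma~\ref{lem:select}, with weights $\varphi_j\circ G$. Then \eqref{eq:invariant} holds.

\emph{The limit route.} By \eqref{eq:invariant} and \eqref{eq:speed}, the positions extend to a route with $S_w(\gamma)\le(1+2\delta)V_w$. It belongs to $\K$ and lies within $C2^{-k}$ of $g$.

In each generation $j>k$, at least one half $I$ of every bisected interval has $c_w>s_j$, and hence travel time greater than $s_jV_w|I|$. For any $J>k$, the maximal such halves from generations $j\ge J$ cover $[0,1]$ up to a null set. Thus $\Jf_w(\gamma)\ge s_JV_w$. Letting $J\to\infty$ shows that $\gamma$ has constant speed $(1+2\delta)V_w$.

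\emph{Stability.} Suppose $g$ guides both $v$ and $w$. Given a common history, their weights in generation $j$ differ by at most $C2^{j/4}\eta/\delta$. There are at most $2^j$ positions to choose. By Lemma~\ref{lem:select}, the runs first differ in generation $j$ with probability at most $C2^{3j/4}(j+\log\delta^{-1})\eta/\delta$. In that event the two routes agree at all previously chosen times and both stay near $g$, so they are within $C2^{-(j\vee k)}$ of each other. Their expected distance is at most
\[
\frac{C\eta}\delta\sum_{j\ge0}2^{3j/4-(j\vee k)}(j+\log\delta^{-1})\le\frac{C\eta}\delta\,2^{-k/4}(k+\log\delta^{-1})\le\frac{C\eta}\delta .
\]
Finally, apply the construction with $g=g_w$. If $g_v\ne g_w$, the routes are within $d(g_v,g_w)+C2^{-k}$ of each other, and \eqref{eq:guide} bounds this contribution.
\end{proof}

\subsection{Guides in any dimension}

We use the following case of a theorem of Talagrand \cite[Section~3.1]{Tal}; see also \cite[Section~5.3]{vH}. Let $B$ be a ball of a Hilbert space. Suppose that, in a second norm, $B$ can be covered by $e^{C/\eps}$ balls of radius $\eps$ for every $\eps>0$. Then $B$ has successively finer partitions $\mathcal A_j$, with $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$, such that
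\begin{equation}\label{eq:tal}
\sup_{x\in B}\sum_{j\ge0}\bigl(2^j\diam A_j(x)\bigr)^2<\infty .
\end{equation}
Here $A_j(x)$ is the cell containing $x$, and diameters are taken in the second norm. Balls of $H^1([0,1];\R^n)$ satisfy the covering hypothesis in the sup norm~\cite{BS}. By restriction, $(\K,d)$ has such partitions.

\begin{proposition}\label{prop:anydim}
For every $n\ge2$ there are guides satisfying \eqref{eq:guide} with $L_0=Ck/\delta$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:tree} to the tree of cells of $\mathcal A_0,\dots,\mathcal A_k$, with
\[
r(a)=\diam a+2^{-k},\qquad \theta=\frac{\delta}{2k},\qquad f_w(a)=\log\inf_{\gamma\in a}S_w(\gamma).
\]
We have $R\le C$ by \eqref{eq:tal}, $\min f_w=\log V_w$, and $\norm{f_v-f_w}_\infty\le\eta$. The selected leaf has diameter at most $C2^{-k}$ and contains a route with $S_w\le(1+\delta)V_w$. Let $g_w$ be a fixed representative of that leaf. It guides $w$ for a suitable $C_1$, and the left side of \eqref{eq:guide} is at most $\E\,\varrho(A(f_v),A(f_w))\le Ck\eta/\delta$.
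\end{proof}

\subsection{Guides in the plane}

At resolution $\eps$ there are $e^{C/\eps}$ possible routes. Choosing among them while confined to a corridor of width $C\eps$ contributes equally at every scale, which is why a factor $k$ appears above. In the plane, the following lemma lets us shorten the list of candidates.

\begin{lemma}\label{lem:count}
Let $n=2$. Let $F(x,y)$ be continuous on $\overline\Omega\times\R^2$, and convex and positively $1$-homogeneous in $y$, with $\Lambda^{-1}|y|\le F\le\Lambda|y|$. Let $Q\subset\overline\Omega$ have diameter at most $N\eps$, where $N\ge1$. One can choose an $F$-minimizing curve for each ordered pair of points of $Q$ so that every chosen curve is within Hausdorff distance $\eps$ of one of at most $CN^\nu$ curves. Here $C$ and $\nu$ depend only on $\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:count}. The short list depends on the flow, so it must itself be selected stably.

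\begin{proposition}\label{prop:plane}
For $n=2$ there are guides satisfying \eqref{eq:guide} with $L_0=C/\delta$.
\end{proposition}

\begin{proof}
A \emph{sketch of level $j$} is a finite nonempty set $P\subset2^{-j}\Z^2$. It \emph{fits} a curve if its Hausdorff distance from the image of the curve is at most $2^{-j}$. Every curve is within $2^{-j}/\sqrt2$ of some sketch of level $j$. That sketch then fits all curves within $2^{-j}/4$ of the given one. Put
\[
f_w(P)=\log\inf\{\Jf_w(\gamma):\gamma\text{ is a route fitted by }P\},\qquad\theta_j=\frac{\delta}{16(j+1)^2}.
\]
Choose $P_0$ by $\theta_0$-minimizing $f_w$ over the boundedly many sketches of level $0$ that fit a route. For $1\le j\le k$ we will choose $P_j$ of level $j$ with $f_w(P_j)<f_w(P_{j-1})+2\theta_j$. Thus $f_w(P_j)<\log V_w+\delta/4$ throughout.

\emph{Local lists.} Given $P=P_{j-1}$, set
\[
\eps=2^{-j},\qquad\alpha=\frac1{4\nu+8},\qquad\ell=\eps^{1-\alpha},\qquad N=\frac\ell\eps .
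\]
Penalize departures from $P$ by using the metric $\widetilde F_w=\omega F_w$, where
\[
\omega(x)=1+\min\{1,(\dist(x,P)/\eps-2)_+\}.
\]
Tildes denote quantities computed with $\widetilde F_w$. This metric satisfies the hypotheses of Lemma~\ref{lem:count} with $\Lambda=2/(1-\mu)$, which fixes $\nu$.

Consider the squares $Q$ of the $\ell$-grid that meet $\{x\in\overline\Omega:\dist(x,P)\le2\eps\}$. There are at most $C/\ell$ of them, since $P$ fits a curve of bounded length. Let $Q^*$ be the set of points of $\overline\Omega$ within $\ell$ of $Q$. A \emph{list} for $Q$ is a set of at most $CN^\nu$ sketches of level $j$, all lying within $C\ell$ of $Q$. There are at most $\exp(CN^{\nu+2})$ lists. The cost of a list $\mathcal L$ is
\[
\sup_{a\ne b\in Q^*}\log\frac{\inf\{\widetilde\Jf_w(\gamma):\gamma\text{ joins }a\text{ to }b\text{ and is fitted by a member of }\mathcal L\}}{\widetilde D_w(a,b)} .
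\]
With suitable constants in the definition of a list, Lemma~\ref{lem:count} at resolution $\eps/4$ shows that the minimum cost is $0$. Replacing $w$ by $v$ changes each cost by at most $2\eta$. Choose lists for all the squares at once by $\theta_j$-minimization. By \eqref{eq:thetamin}, two runs disagree at this choice with probability at most
\[
C\ell^{-1/2}N^{\nu+2}\eta/\theta_j\le C\eps^{-3/4}\eta/\theta_j\le C\ell^{-1}\eta/\theta_j .
\]

\emph{The next sketch.} Take a route fitted by $P$ whose cost nearly attains $f_w(P)$. Along it $\omega=1$. Cut it into at most $C/\ell$ pieces of length at most $\ell$, and discard closed pieces. Each remaining piece has both ends in some $Q^*$. It can therefore be replaced by a curve fitted by a member of the chosen list for $Q$, increasing its $\widetilde F_w$-length by a factor of at most $e^{\theta_j}$. The union of these members fits the new route.

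Hence, among unions of at most $C/\ell$ members of the chosen lists, $\min\widetilde f_w\le f_w(P)+\theta_j$. There are at most $\exp(Cj/\ell)$ such unions. Choose $P_j$ by $\theta_j$-minimizing $\widetilde f_w$ over them. Then $f_w(P_j)\le\widetilde f_w(P_j)<f_w(P)+2\theta_j$, as required. Combining the two choices gives
\begin{equation}\label{eq:level}
\Prob(\text{the runs first differ at level }j)\le Cj\ell^{-1}\eta/\theta_j\le Cj^32^{(1-\alpha)j}\eta/\delta .
\end{equation}

The sketch $P_j$ fits a route with $\widetilde\Jf_w\le(1+\delta)V_w$. The part of this route where $\omega=2$ has length at most $C\delta<\eps$, so the route stays within $4\eps$ of $P$. Therefore
\begin{equation}\label{eq:nested}
\text{every point of $P_j$ is within $5\cdot2^{-j}$ of $P_{j-1}$.}
\end{equation}

\emph{The guide.} Fix a $2^{-k}$-net of $\K$ with at most $\exp(C2^k)$ elements. At a final level $k+1$, choose $g_w$ from this net by $(\delta/4)$-minimizing
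\[
g\longmapsto\log\inf\{S_w(\gamma):\gamma\in\K,\ d(\gamma,g)\le2^{-k},\ P_k\text{ fits }\gamma\}.
\]
Then $g_w$ is within $2^{-k}$ of a route $\sigma_w$ that is fitted by $P_k$ and has $S_w(\sigma_w)\le(1+\delta)V_w$. In particular it guides $w$. The runs first differ at level $k+1$ with probability at most $C2^k\eta/\delta$, and at level $0$ with probability at most $C\eta/\delta$.

\emph{Stability.} We may assume $\eta\le\delta$, since $\Omega$ is bounded. Suppose the runs first differ at level $j\ge1$. Let $\gamma$ be a route fitted by their common sketch $P_{j-1}$, with $S_w(\gamma)\le(1+\delta)V_w$. Each $\sigma\in\{\gamma,\sigma_v,\sigma_w\}$ has $S_w(\sigma)\le(1+C\delta)V_w$. Bounding the travel times before and after time $t$, whose sum is at least $V_w$, gives
\[
|D_w(x_0,\sigma(t))-tV_w|\le C\delta .
\]
By \eqref{eq:nested}, $\sigma_v(t)$ is within $C2^{-j}$ of some point $\gamma(t')$. The last display forces $|t-t'|\le C2^{-j}$, so $d(\sigma_v,\gamma)\le C2^{-j}$. The same holds for $\sigma_w$, and thus $d(g_v,g_w)\le C2^{-j}$. By \eqref{eq:level}, the left side of \eqref{eq:guide} is at most
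\[
\frac{C\eta}\delta\Bigl(1+\sum_{j\ge1}j^32^{-\alpha j}\Bigr)\le\frac{C\eta}\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Combine Proposition~\ref{prop:fill} with Proposition~\ref{prop:anydim} or~\ref{prop:plane}, and replace $\delta$ by $(1-\mu)\delta/2$.
\end{proof}

\section{Layered flows and lower bounds}\label{sec:lower}

We construct flows with $M$ competing lanes whose travel times can be set independently. Two lanes give the planar bound. In higher dimensions, the lanes lie in separate layers and each can have its own shape.

\subsection{Flows with prescribed lanes}

Fix $\kappa\in C^1(\R;[0,1])$ that is positive exactly on $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. Fix a continuous $\chi\ge0$ supported in $[\frac13,\frac23]$ with $\int\chi=1$, and a small constant $c_0>0$. Given $M\ge2$, put $h=c_0/(5M)$ and $z_i=5ih$ for $1\le i\le M$. Let $\phi_0(z)=(1-|z|/h)_+$. Let $\phi_1$ be the trapezoidal cutoff equal to $1$ on $[-2h,2h]$ and supported in $[-5h/2,5h/2]$.

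If $n\ge3$, we also take \emph{shapes} $y_i\in C^1(\R)$ supported in $[\frac13,\frac23]$, with $|y_i'|\le c_0$. If $n=2$, everything that concerns the third coordinate is omitted. For gains $f\in[0,\beta]^M$, define $w=w^f$ by
\begin{align*}
(1+w_1)^{-1}&=1-\chi(x_1)\sum_if_i\,\phi_0(x_2-z_i),\\
w_2&=\kappa'(x_1)\min\{c_0,(x_2)_+/\kappa(x_1)\},\\
w_3&=(1+w_1)\sum_iy_i'(x_1)\,\phi_1(x_2-z_i).
\end{align*}
We set $w_2=0$ where $\kappa=0$, and all further components vanish. For small $c_0$ and $\beta$ we have $w^f\in\W$, $0\le w_1\le C\beta$, and $\norm{w^f-w^{f'}}_\infty\le C\norm{f-f'}_\infty$.

\begin{lemma}\label{lem:lanes}
If $\beta\le ch^2$, then $V_{w^f}=1-\max_if_i$. Moreover, for every route with travel time $T<1$ there is an index $i$ such that $T\ge1-f_i$ and, along the route,
\[
|x_3-y_i(x_1)|\le h,\qquad |x_2-z_i|\le2h\ \text{ whenever }x_1\in[\tfrac13,\tfrac23].
\]
\end{lemma}

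\begin{proof}
The lane $x_1\mapsto(x_1,\kappa(x_1)z_i,y_i(x_1),0,\dots,0)$ lies in $\Omega$ when $c_0$ is small. It is traversed with heading $e_1$ in time $\int_0^1(1-f_i\chi)\,dx_1=1-f_i$. It remains to prove the second assertion.

Parameterize the route by time, so that $\dot X=w(X)+u$ on $[0,T]$. Since $X_1(T)\ge1>T$,
\[
\frac12\int_0^T|u-e_1|^2\,dt=\int_0^T(1-u_1)\,dt<\int_0^Tw_1(X)\,dt\le C\beta .
\]
Hence $|X_1(t)-t|\le C\beta$ and $\int_0^T|u-e_1|\,dt\le h/2$. Also $w_1(X)>0$ at some time. At that time $X_1\in[\frac13,\frac23]$ and $|X_2-z_i|<h$ for some $i$.

All times with $X_1\in[\frac13,\frac23]$ belong to $[0.3,0.7]$, and $w_2(X)=0$ on that interval. So $|X_2-z_i|\le2h$ at all those times. It follows that, throughout the trip,
\[
\frac d{dt}\bigl(X_3-y_i(X_1)\bigr)=u_3+(1-u_1)y_i'(X_1),\qquad\bigl(1-f_i\chi(X_1)\bigr)\dot X_1\le1 .
\]
Integration gives $|X_3-y_i(X_1)|\le h$ and $T\ge1-f_i$.
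\end{proof}

\subsection{Two lanes and a hierarchy of lanes}

Fix an $L$-stable planner with regret at most $\delta$.

\begin{proof}[Proof of the lower bound for $n=2$]
Take $M=2$ and $\beta=4\delta$, and consider the gains $(\beta,0)$ and $(0,\beta)$. By Markov's inequality, in each of the two flows the planned route takes time less than $1$ with probability at least $3/4$. With probability at least $1/2$ both do. By Lemma~\ref{lem:lanes} they then use different layers, and their distance is at least $h$. Hence $h/2\le CL\beta$, so $L\ge c/\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound for $n\ge3$]
In this proof put $k=\lfloor\log_2\log(1/\delta)\rfloor-2$ and $R=\lceil2\sqrt k\,\rceil$.

\emph{A tree of shapes.} We build a tree of depth $k$ whose nodes are functions on $[0,1]$. The root is the zero function. A node of depth $j-1$ has an integer slope on each dyadic interval of length $2^{1-j}$. Call such an interval active if its slope has absolute value less than $R$. The children are obtained by adding a symmetric tent of height $\pm2^{-j}$ on each active interval, with all possible choices of signs.

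Along any branch, the slopes at a uniformly random point form a simple random walk stopped at $\pm R$. The fraction of active intervals at depth $j-1$ is therefore the probability $\pi_j$ that this walk has not stopped after $j-1$ steps. Kolmogorov's inequality gives $\pi_j\ge3/4$. Thus each node of depth $j-1$ has $2^{\pi_j2^{j-1}}$ children, and there are at most $2^{2^j}$ nodes of depth $j$. Two leaves whose branches first differ at depth $j$ differ by $2^{1-j}$ at the tip of a tent, because deeper tents vanish there.

Index the lanes by the leaves. Then $2^{2^{k-2}}\le M\le\delta^{-1/4}$. For a leaf function $y$, extended by zero, take as its shape a mollification of $\frac{c_0}{5R}\,y(5x_1-2)$ with uniform error at most $h$. Let $\beta=B\delta$, where $B$ is a large constant chosen below. Lemma~\ref{lem:lanes} applies for small $\delta$.

\emph{Test functions.} For a leaf $i$, let $\mathcal S_i$ be the set of routes along which $|x_3-y_i(x_1)|\le h$. For a node $a$ of depth $|a|\ge1$, let $\mathcal S_a$ be the union of the $\mathcal S_i$ over the leaves below $a$. Let $\mathcal S$ be the union of all the $\mathcal S_i$. Every route attains each $x_1\in[0,1]$, and $x_3-y_i(x_1)$ is $2$-Lipschitz. So distinct nodes of depth $j$ satisfy
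\[
d(\mathcal S_a,\mathcal S_{a'})\ge\frac{c_02^{-j}}{5R}-2h\ge5r_j,\qquad r_j:=\frac{c_02^{-j}}{50R}.
\]
Put $\varphi(t)=\min\{1,(2-t)_+\}$ and $\psi_a(\gamma)=\varphi(d(\gamma,\mathcal S_a)/r_{|a|})$. We claim that
\begin{equation}\label{eq:test}
\sum_ac_ar_{|a|}\psi_a\ \text{ is $5$-Lipschitz whenever all }|c_a|\le1 .
\end{equation}
Let $\gamma,\gamma'$ be at distance $\Delta$, and let $t,t'$ be their distances from $\mathcal S$. At each depth the $\psi_a$ have disjoint supports, so the depths with $r_j\le\Delta$ contribute at most $4\Delta$ to the difference. At a depth with $r_j>\Delta$, at most one $\psi_a$ is nonzero at either route, and its two values are $\varphi(t/r_j)$ and $\varphi(t'/r_j)$. This depth contributes at most the length of the part of $[r_j,2r_j]$ between $t$ and $t'$. These lengths sum to at most $|t-t'|\le\Delta$, which proves \eqref{eq:test}.

\emph{Random gains.} Let $\xi_a$, $|a|\ge1$, be independent centered Gaussian variables with variances $\tau^22^{-|a|}$. Write $\bar\xi_i$ for their sum along the branch to leaf $i$, and define
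\[
f_i=\min\{\beta,(\bar\xi_i)_+\},\qquad\Psi_a(\xi)=\E_{\rm seed}\,\psi_a(\gamma_{w^f}),\qquad Y=\E_\xi\sum_a\xi_a\Psi_a(\xi).
\]
The functions $\Psi_a$ are bounded and Lipschitz. We bound $Y$ from below using the regret, and from above using stability.

\emph{Small regret makes $Y$ large.} Descend the tree greedily, always taking the child with the largest $\xi_a$. The resulting sum has independent terms. Each is a maximum of independent Gaussians, and the $j$th has mean at least $c\tau$ and variance at most $\tau^22^{-j}$. Take $\tau=C\beta/k$, with $C$ such that the sum has mean at least $2\beta$. Chebyshev's inequality gives $\Prob(\max_i\bar\xi_i<\beta)\le C/k^2$. The standard bound for Gaussian maxima also gives
\[
\norm{\Xi}_{L^2}\le C\tau k\le C\beta,\qquad\Xi:=\sum_{j=1}^k\max_{|a|=j}|\xi_a| .
\]

Suppose $\max_i\bar\xi_i\ge\beta$, so that $V_{w^f}=1-\beta$. With probability at least $1-2/B$ over the seed, the planned route takes time at most $1-\beta/2$. By Lemma~\ref{lem:lanes} it then belongs to some $\mathcal S_i$ with $f_i\ge\beta/2$, and $\sum_a\xi_a\psi_a=\bar\xi_i\ge\beta/2$. In all cases $\sum_a\xi_a\psi_a\ge-\Xi$. Therefore
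\begin{equation}\label{eq:Ylow}
Y\ge\frac\beta2-\E\Bigl[\Bigl(\frac\beta2+\Xi\Bigr)\Bigl(\frac2B+\mathbf 1_{\max_i\bar\xi_i<\beta}\Bigr)\Bigr]\ge\frac\beta2-C\beta\Bigl(\frac1B+\frac1k\Bigr)\ge\frac\beta4
\end{equation}
if $B$ is large and $\delta$ is small.

\emph{Stability makes $Y$ small.} Gaussian integration by parts gives
\[
Y=\tau^2\,\E\sum_a2^{-|a|}\partial_a\Psi_a=\frac{50R\tau^2}{c_0}\,\E\sum_ar_{|a|}\partial_a\Psi_a .
\]
Fix a point $\xi$ at which all the $\Psi_a$ are differentiable, and take independent uniform signs $\epsilon_a$. Put $\zeta_a=\epsilon_a$ if the partial sums of the signs along the branch strictly above $a$ have not reached $\pm R$, and put $\zeta_a=0$ otherwise. Every branch sum of $\zeta$ has absolute value at most $R$. Moreover $\E[\zeta_a\epsilon_{a'}]=\pi_{|a|}\mathbf 1_{a=a'}$. Writing $\partial_\zeta$ for the derivative in direction $\zeta$, we obtain
\[
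\sum_ar_{|a|}\partial_a\Psi_a=\E_\epsilon\Bigl[\partial_\zeta\sum_a\frac{\epsilon_a}{\pi_{|a|}}\,r_{|a|}\Psi_a\Bigr]\le CLR .
\]
The inequality uses \eqref{eq:test}, $L$-stability, and the fact that moving $\xi$ by $t\zeta$ changes $w^f$ by at most $CR|t|$. Thus $Y\le CLR^2\tau^2\le CL\beta^2/k$. Together with \eqref{eq:Ylow}, this gives
\[
L\ge ck/\beta\ge c\,\delta^{-1}\log\log\delta^{-1}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

Route switching cannot be removed by a continuous deterministic rule without losing, in the worst case, the whole benefit of the forecast. With a reused random seed, switches can be made rare enough that the route is Lipschitz in expectation, uniformly over continuous flows with arbitrarily fine structure. The best product of regret and Lipschitz constant is bounded in the plane and grows like $\log\log(1/\delta)$ in higher dimensions.

The planners constructed here search large finite sets, and we make no claim about their running time. The results concern committed routes and do not cover executed feedback policies. The flows in Section~\ref{sec:lower} are compressible. The upper bounds apply in particular to incompressible flows, but we do not know whether the doubly logarithmic factor is necessary within that class.

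\appendix
\section{Counting minimizing curves in the plane}\label{app:count}

We prove Lemma~\ref{lem:count}. Constants here depend only on $\Lambda$, and $D$ is the directed distance of $F$. After rescaling $\eps$, it suffices to obtain the conclusion with distance $C\eps$.

\emph{A consistent choice.} Parameterize minimizing curves by $F$-length. They are then $\Lambda$-bi-Lipschitz, and those from $a$ to $b$ form a nonempty compact set. We break ties as in Krylov's selection argument~\cite{Kry}. Fix a dense sequence $(\phi_i)$ in $C(\overline\Omega)$, and successively minimize $\int\phi_i(\gamma)\,dt$ for $i=1,2,\dots$. Exactly one curve survives, because these integrals determine the image, and $t=D(a,\gamma(t))$ determines the parameterization. The integrals are additive under concatenation, so every subarc of a chosen curve is the chosen curve between its endpoints.

Divide the chosen curves into at most $CN^4$ classes according to the $\eps$-squares containing their two endpoints. Let $\mathcal F$ be a finite subset of one class, and fix $\gamma_0\in\mathcal F$, with endpoints $a_0,b_0$. We will partition $\mathcal F$ into polynomially many sets of Hausdorff diameter at most $C\eps$. This bounds the size of separated subfamilies, and so proves the lemma.

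Extend $U=D(a_0,\cdot)$ to a Lipschitz function on $\R^2$. Every $\gamma\in\mathcal F$ satisfies
\begin{equation}\label{eq:clock}
|U(\gamma(t))-t|\le C\eps .
\end{equation}
Suppose $\gamma$ meets $\gamma'\in\mathcal F$ first at time $t_1$ and last at time $t_2$. If $t_2-t_1>C\eps$, then by \eqref{eq:clock} the curve $\gamma'$ visits these two points in the same order. By consistency the curves coincide between them. Thus
\begin{equation}\label{eq:meet}
\text{the intersection of two curves of $\mathcal F$ is a common subarc or has diameter at most $C\eps$.}
\end{equation}

\emph{Parity patterns.} Extend each $\gamma\in\mathcal F$ by two short segments to a path $\widehat\gamma$ from $a_0$ to $b_0$. These paths have zero area, so some translate $Z$ of $\eps\Z^2$ avoids all of them. Let $Z(\gamma)$ be the set of points of $Z$ about which the closed path $\widehat\gamma-\widehat\gamma_0$ has odd winding number. All the sets $Z(\gamma)$ lie in a fixed set of at most $CN^2$ points.

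We claim that $Z(\gamma)=Z(\gamma')$ implies that $\gamma$ and $\gamma'$ are within $C\eps$. Retract $\R^2\setminus Z$ radially onto the grid formed by the boundaries of the $\eps$-squares centered at the points of $Z$. This deforms $\widehat\gamma$ and $\widehat\gamma'$ into edge walks $W$ and $W'$ with common endpoints near $a_0$ and $b_0$. Each walk stays within $C\eps$ of its curve, and the winding numbers of $W-W'$ about $Z$ are all even. The winding numbers on the two sides of an edge differ by the signed multiplicity of that edge. Hence $W$ and $W'$ have the same edges of odd multiplicity.

These edges contain a path between the two endpoints, and this path lies within $C\eps$ of both curves. Along it, $U$ takes every value $t\in[C\eps,U(b_0)-C\eps]$. By \eqref{eq:clock}, a point of the path with $U=t$ is within $C\eps$ of both $\gamma(t)$ and $\gamma'(t)$. Both curves have duration $U(b_0)+O(\eps)$, so the claim follows.

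\emph{Few curves distinguish few points.} Take $\gamma_1,\dots,\gamma_m\in\mathcal F$. We show that membership in $Z(\gamma_1),\dots,Z(\gamma_m)$ divides $Z$ into at most $Cm^4$ types.

Place closed discs of radius $C\eps$ at $a_0$, at $b_0$, and at the first and last meeting points of each pair among $\gamma_0,\dots,\gamma_m$. Let $B$ be the union of these $O(m^2)$ discs. Call the components of $\gamma_i\setminus B$ excursions. By \eqref{eq:meet}, any two excursions are equal or disjoint. Call an excursion \emph{final} if it begins at the last visit of one of the curves to one of the discs. There are $O(m^3)$ final excursions. Any other excursion is followed by a return to the disc from which it started. By the bi-Lipschitz bound, it stays within $C\eps$ of that disc.

Let $E$ be the compact set obtained from $B\cup\gamma_0\cup\dots\cup\gamma_m$ by deleting the final excursions. It is covered by $O(m^2)$ discs of radius $C\eps$. Repeatedly merging discs that meet, we cover it by disjoint closed discs whose radii sum to at most $Cm^2\eps$. These contain at most $Cm^4$ points of $Z$. All other points of $Z$ lie in one component of $\R^2\setminus E$.

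Now restore the final excursions one at a time. Each is a cross-cut of a complementary domain, and a cross-cut divides a planar domain into at most two components \cite[Chapter~V]{New}. So the remaining points of $Z$ lie in $O(m^3)$ connected sets that avoid $\widehat\gamma_0,\dots,\widehat\gamma_m$. The winding numbers are constant on each of these sets, which gives at most $Cm^4$ types in all.

\emph{Counting the patterns.} We finish with the standard duality argument for VC dimension~\cite{Ass}. Suppose that the family $\{Z(\gamma):\gamma\in\mathcal F\}$ shatters $2^m$ points, meaning that it cuts out every subset of them. Label these points by $\{0,1\}^m$, and choose $\gamma_i$ to cut out those with $i$th digit $1$. The $2^m$ points then have different types, so $2^m\le Cm^4$. Hence no set of more than $d_0$ points is shattered, where $d_0$ depends only on $\Lambda$.

By the Sauer--Shelah lemma~\cite{Sau}, a family of subsets of a $p$-element set with this property has at most $(p+1)^{d_0}$ members. There are therefore at most $CN^{2d_0}$ distinct sets $Z(\gamma)$. Summing over the classes proves the lemma with $\nu=2d_0+4$. \qed

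\end{document}
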